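# UPPER LIPSCHITZ STABILITY, ERROR BOUNDS, AND CRITICAL MULTIPLIERS FOR NON-LIPSCHITZIAN KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For Karush–Kuhn–Tucker (KKT) systems with Lipschitzian base mappings and constraint derivatives, Izmailov, Kurennoy and Solodov showed that upper Lipschitz stability and the local error bound are equivalent to noncriticality of the multiplier. We remove the Lipschitz assumptions. The base mapping may be arbitrary, the constraint derivative need only be continuous at the solution, and no constraint qualification is used. Both properties are then equivalent to a uniform version of noncriticality, which is the known notion when the data are Lipschitzian. We also find the best stability constant, and extend these results to systems defined by finite unions of polyhedra. For KKT systems with continuously differentiable constraints, we determine exactly when the constraints make uniformity automatic. In general it is automatic outside a meager set of multipliers, which can have positive measure. Finally, we characterize the primal estimate alone when the base mapping and the constraint derivative are Hölder continuous with exponent above 1/2, and show that this characterization fails for exponent 1/2.

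## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$, and let $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ be differentiable. The variational problem with base mapping $\Phi$ and constraints $h(x)=0$, $g(x)\le0$ has the KKT system

$$\Phi(x)+h'(x)^{\rm T}\lambda+g'(x)^{\rm T}\mu=0,\qquad h(x)=0,\qquad \min\{\mu,-g(x)\}=0. \tag{1.1}$$

The choice $\Phi=f'$ corresponds to minimizing $f$ under these constraints. Put $r=l+m$, $G=(h,g)$, $y=(\lambda,\mu)$, $\Psi(x,y)=\Phi(x)+G'(x)^{\rm T}y$, and

$$\Omega=\{(z,y)\in\mathbb R^r\times\mathbb R^r\mid z=(z^h,z^g),\ z^h=0,\ \min\{\mu,-z^g\}=0\}. \tag{1.2}$$

Then (1.1) is the case $\sigma=0$ of the canonically perturbed system

$$\Psi(x,y)=a,\qquad (G(x)-b,\,y)\in\Omega,\qquad \sigma=(a,b)\in\mathbb R^n\times\mathbb R^r. \tag{1.3}$$

Fix a solution $(\bar x,\bar y)$ for $\sigma=0$. Let $\mathcal M$ be the set of multipliers, that is, of all $y$ such that $(\bar x,y)$ is a solution for $\sigma=0$. Set

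$$\Delta(x,y)=\|x-\bar x\|+\operatorname{dist}(y,\mathcal M).$$

We study the following two properties.

**Property 1** (Upper Lipschitz stability). For some $\ell>0$, the estimate $\Delta(x,y)\le\ell\|\sigma\|$ holds whenever $(x,y,\sigma)$ satisfies (1.3) and is sufficiently close to $(\bar x,\bar y,0)$.

**Property 2** (Error bound). For some $\ell>0$ and all $(x,y)$ near $(\bar x,\bar y)$,

$$\Delta(x,y)\le\ell\big(\|\Psi(x,y)\|+\operatorname{dist}((G(x),y),\Omega)\big).$$

For the set (1.2), the last distance is equivalent, up to constant factors, to the usual residual $\|h(x)\|+\|\min\{\mu,-g(x)\}\|$. We denote by $\ell^*$ the infimum of the constants in Property 1, with $\ell^*=\infty$ if that property fails.

For smooth data, both properties follow from second-order sufficiency [6, 4] and are equivalent to noncriticality of $\bar y$ [10]. They underlie the local analysis of stabilized Newton-type methods [10, 7]. Klatte [11] studied upper Lipschitz stability for programs with Lipschitzian derivatives under the Mangasarian–Fromovitz condition. The work closest to ours is that of Izmailov, Kurennoy and Solodov [9, Theorem 2.1, Corollary 2.1]. They proved the equivalence with noncriticality without constraint qualifications, assuming that $\Phi$ and $G'$ are Lipschitz continuous near $\bar x$.

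Later extensions have mostly kept the data smooth and generalized $\Omega$. Piecewise linear and piecewise linear-quadratic models are treated in [15, 3, 17]. Nonpolyhedral conic constraints, which we do not consider, are treated under additional hypotheses in [14, 16, 18]. Noncritical solutions of constrained equations with reduced smoothness are studied in [5]. Exact calmness constants are known for linear and certain convex inequality systems [2, 1]. The recent preprint [19] is known to us only through its citation in [18], and we make no comparison with it. We are not aware of a characterization of Properties 1 and 2 by noncriticality that admits both nonunique multipliers and non-Lipschitzian data. Such data arise already from $\ell_p$-norms with $1<p<2$.

Our standing assumption is the following.

**(H)** *$G$ is differentiable near $\bar x$, and $G'$ is continuous at $\bar x$.*

Nothing is required of $\Phi$ unless stated. The results are as follows.

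- Properties 1 and 2 are equivalent to *uniform noncriticality* of $\bar y$ (Corollary 2.1). This contains the theorem of [9]. It follows from Theorem 2.1, which also gives $\ell^*$ and allows $\Omega$ to be any finite union of convex polyhedra.
- Uniformity can be dropped if $G'(x)^{\rm T}\nu=O(\|x-\bar x\|)$ for every difference $\nu$ of two multipliers. For KKT systems with continuous $G'$, no weaker condition on $G$ does this for all continuous base mappings and all multipliers (Theorem 3.1).
- For KKT systems under (H) alone, uniformity can be dropped outside a meager subset of $\mathcal M$ (Theorem 3.2). For every concave non-Lipschitzian modulus of continuity, there are optimization problems in which this subset has positive measure (Proposition 3.1).
- The primal part of Property 1 has its own criterion for KKT systems with $\Phi$ and $G'$ Hölder continuous with exponent above $1/2$. This threshold is sharp for that criterion in the variational setting (Section 4).

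We now fix notation. Norms are Euclidean, $\bar z=G(\bar x)$, $B=G'(\bar x)$, and $\Gamma(y)$ is the contingent cone to $\Omega$ at $(\bar z,y)$. Note that $B^{\rm T}(y-\bar y)=0$ for $y\in\mathcal M$. For the KKT system, let $A=\{i\mid g_i(\bar x)=0\}$, and let

$$C=\{\xi\mid h'(\bar x)\xi=0,\ g'_A(\bar x)\xi\le0,\ \langle\Phi(\bar x),\xi\rangle\le0\}$$

be the critical cone. Its normal cone is $N_C(\xi)$, which is empty for $\xi\notin C$, and its polar is $C^\circ=N_C(0)$.

Take any $y\in\mathcal M$ and put $S=\{i\mid\mu_i>0\}$. A pair $u=(u^h,u^g)$, $v=(\eta,\zeta)$ belongs to $\Gamma(y)$ exactly when

$$u^h=0,\qquad u^g_S=0,\qquad \min\{\zeta_i,-u^g_i\}=0\ \ (i\in A\setminus S),\qquad \zeta_i=0\ \ (i\notin A).$$

Since $\Phi(\bar x)=-B^{\rm T}y$, the last inequality defining $C$ can be replaced by $g'_S(\bar x)\xi=0$. The Farkas lemma therefore gives

$$N_C(\xi)=\{B^{\rm T}v\mid (B\xi,v)\in\Gamma(y)\}\qquad\text{for all }\xi\in\mathbb R^n,\ y\in\mathcal M. \tag{1.4}$$

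## 2 Non-Lipschitzian KKT systems

For $y\in\mathcal M$ and $\xi\in\mathbb R^n$, let $\widehat D_y(\xi)$ be the set of all finite limits

$$d=\lim_{k\to\infty}\frac{\Psi(\bar x+t_k\xi^k,\,y^k)}{t_k},\qquad t_k\to0+,\quad \xi^k\to\xi,\quad \mathcal M\ni y^k\to y. \tag{2.1}$$

Let $D_y(\xi)$ be the subset obtained with $y^k\equiv y$. Thus $D_y$ is the contingent derivative of $\Psi(\cdot,y)$ at $\bar x$. Either set may be empty or unbounded.

**Definition 2.1** A multiplier $y\in\mathcal M$ of (1.1) is *noncritical* if

$$d\in D_y(\xi),\quad -d\in N_C(\xi)\qquad\Longrightarrow\qquad \xi=0,\quad d=0.$$

It is *uniformly noncritical* if this holds with $\widehat D_y$ in place of $D_y$.

**Remark 2.1** For $y,y'\in\mathcal M$ we have

$$\Psi(x,y')-\Psi(x,y)=G'(x)^{\rm T}(y'-y)=(G'(x)-B)^{\rm T}(y'-y). \tag{2.2}$$

Suppose that $\Phi$ and $G'$ are Lipschitz continuous near $\bar x$. Then replacing $y^k$ by $y$ and $\xi^k$ by $\xi$ does not change the limit (2.1), and $D_y(0)=\{0\}$. By (1.4), both notions then coincide with [9, Definition 2.1].

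The additional conclusion $d=0$ matters only for non-Lipschitzian data. For a unique multiplier, it is what one obtains from the graphical derivative criterion for isolated calmness [13, 12].

Until the end of the proof of Theorem 2.1, let $\Omega\subset\mathbb R^r\times\mathbb R^r$ be *any finite union of convex polyhedra*. This covers (1.2), and also the subdifferential graphs of convex piecewise linear-quadratic functions. The definitions of $\mathcal M$, $D_y$, $\ell^*$ and Properties 1 and 2 are unchanged.

Let $t_k\to0+$ and $\mathcal M\ni y^k\to\bar y$. We call $\{(t_k,y^k)\}$ *adapted* to a closed cone $\Gamma$ if, on every fixed ball, the set $(\Omega-(\bar z,y^k))/t_k$ coincides with $\Gamma$ for all large $k$. In that case $\Gamma=\Gamma(y^k)$ for large $k$, so only finitely many cones occur. Let $D^\Gamma(\xi)$ be the set of limits (2.1) along sequences adapted to $\Gamma$, and put

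$$T_\Gamma=\{v\mid B^{\rm T}v=0,\ (0,v)\in\Gamma\}.$$

**Lemma 2.1** *Let $t_k\to0+$, $(z^k,y^k)\in\Omega$, $y^k\to\bar y$, and $\|z^k-\bar z\|+\operatorname{dist}(y^k,\mathcal M)=O(t_k)$. Then, along a subsequence, there are multipliers $\hat y^k=y^k+O(t_k)$ such that $\{(t_k,\hat y^k)\}$ is adapted to some cone $\Gamma$.*

**Proof.** Write $\Omega=\bigcup_j\{w\mid\varphi_i(w)\le0,\ i\in I_j\}$ with finitely many affine functions $\varphi_i$. Along a subsequence, each quotient $\varphi_i(z^k,y^k)/t_k$ is bounded, tends to $+\infty$, or tends to $-\infty$. Let $I^0$, $I^+$, $I^-$ be the corresponding index sets.

For $i\in I^0$ we have $\varphi_i(\bar z,\bar y)=0$. Hence $\bar y$ solves the linear equations

$$B^{\rm T}(y-\bar y)=0,\qquad \varphi_i(\bar z,y)=0\quad(i\in I^0).$$

Their residual at $y^k$ is $O(t_k)$. The projection $\hat y^k$ of $y^k$ onto their solution set therefore satisfies $\hat y^k=y^k+O(t_k)$. Consequently, $\varphi_i(\bar z,\hat y^k)/t_k$ is zero for $i\in I^0$ and tends to $\pm\infty$ for $i\in I^\pm$.

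It follows that on every fixed ball, and for large $k$, the set $(\Omega-(\bar z,\hat y^k))/t_k$ coincides with

$$\Gamma=\bigcup_{j:\ I_j\cap I^+=\emptyset}\{w\mid\langle\varphi_i',w\rangle\le0,\ i\in I_j\cap I^0\}.$$

Since $(z^k,y^k)\in\Omega$, some $I_j$ is disjoint from $I^+$. Thus $0\in\Gamma$, which shows that $\hat y^k\in\mathcal M$ for large $k$. ∎

The next proof uses normalized sequences, as in [9]. The difference is that we expand around the moving multipliers of Lemma 2.1. Expansion around $\bar y$ produces the term $(G'(x)-B)^{\rm T}(y-\bar y)$, which need not be $o(\Delta(x,y))$ under (H).

**Theorem 2.1** *Let (H) hold, let $\Phi$ be arbitrary, and let $\Omega$ be a finite union of convex polyhedra. Let $\mathcal L$ be the set of tuples $(\Gamma,\xi,d,v,\sigma)$, with $\sigma=(a,b)$, such that*

$$d\in D^\Gamma(\xi),\qquad d+B^{\rm T}v=a,\qquad (B\xi-b,\,v)\in\Gamma. \tag{2.3}$$

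*Then*

$$\ell^*=\sup\{\|\xi\|+\operatorname{dist}(v,T_\Gamma)\mid(\Gamma,\xi,d,v,\sigma)\in\mathcal L,\ \|\sigma\|\le1\}. \tag{2.4}$$

*Moreover, the following are equivalent:*

1. *Property 1.*
2. *Property 2.*
3. *Every tuple in $\mathcal L$ with $\sigma=0$ has $\xi=0$ and $d=0$.*

**Proof.** Call $\|\xi\|+\operatorname{dist}(v,T_\Gamma)$ the *value* of a tuple. Rescaling $t_k$ shows that $\mathcal L$ is invariant under multiplication of $(\xi,d,v,\sigma)$ by positive numbers.

Suppose that $\{(t_k,\hat y^k)\}$ is adapted to $\Gamma$, and that

$$x^k=\bar x+t_k\xi^k,\qquad y^k=\hat y^k+t_kv^k,\qquad \xi^k\to\xi,\qquad v^k\to v. \tag{2.5}$$

By (H),

$$\Psi(x^k,y^k)=\Psi(x^k,\hat y^k)+t_kB^{\rm T}v+o(t_k),\qquad G(x^k)=\bar z+t_kB\xi+o(t_k). \tag{2.6}$$

The sets $(\mathcal M-\hat y^k)/t_k$ and $T_\Gamma$ contain $0$, and they coincide on every fixed ball for large $k$. Therefore

$$\Delta(x^k,y^k)/t_k\to\|\xi\|+\operatorname{dist}(v,T_\Gamma). \tag{2.7}$$

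*Step 1: from tuples to perturbed solutions.* Take a tuple in $\mathcal L$, and sequences $t_k,\xi^k,\hat y^k$ generating $d\in D^\Gamma(\xi)$. Define $x^k,y^k$ by (2.5) with $v^k=v$, and set

$$a^k=\Psi(x^k,y^k),\qquad b^k=G(x^k)-\bar z-t_k(B\xi-b).$$

For large $k$,

$$(G(x^k)-b^k,y^k)=(\bar z,\hat y^k)+t_k(B\xi-b,v)\in\Omega,$$

so $(x^k,y^k)$ solves (1.3) for $\sigma^k=(a^k,b^k)$. By (2.6), $\sigma^k/t_k\to\sigma$. If Property 1 holds with a constant $\ell$, then (2.7) gives

$$\|\xi\|+\operatorname{dist}(v,T_\Gamma)\le\ell\|\sigma\|. \tag{2.8}$$

Hence the supremum in (2.4) is at most $\ell^*$.

*Step 2: from perturbed solutions to tuples.* Let $(x^k,y^k,\sigma^k)\to(\bar x,\bar y,0)$ satisfy (1.3). Suppose that $t_k=\Delta(x^k,y^k)>0$ and $\sigma^k/t_k\to\sigma$. We claim that $\mathcal L$ contains a tuple of value $1$ with this $\sigma$.

Apply Lemma 2.1 with $z^k=G(x^k)-b^k=\bar z+O(t_k)$. Along a further subsequence, (2.5) holds. By (2.6),

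$$\Psi(x^k,\hat y^k)/t_k\to d:=a-B^{\rm T}v,$$

so $d\in D^\Gamma(\xi)$. The points $((z^k-\bar z)/t_k,v^k)$ are bounded and belong to $(\Omega-(\bar z,\hat y^k))/t_k$. They thus lie in $\Gamma$ for large $k$, and so does their limit $(B\xi-b,v)$. By (2.7) the value is $1$, which proves the claim.

If $0<\ell<\ell^*$, there is a sequence of solutions tending to $(\bar x,\bar y,0)$ with $\Delta(x^k,y^k)>\ell\|\sigma^k\|$. Applied to a subsequence, the claim gives a tuple of value $1$ with $\|\sigma\|\le1/\ell$. Multiplying it by $\ell$ shows that the supremum in (2.4) is at least $\ell$. This proves (2.4).

*Step 3: equivalence of items 1 and 3.* Under Property 1, every tuple with $\sigma=0$ has value $0$, by (2.8). If Property 1 fails, we can choose solutions with $\Delta(x^k,y^k)>k\|\sigma^k\|$, and Step 2 gives a tuple with $\sigma=0$ and value $1$.

If $\sigma=0$ and $\xi=0$, then $(0,v)\in\Gamma$ and $d=-B^{\rm T}v$, so $v\in T_\Gamma$ exactly when $d=0$. Thus a tuple with $\sigma=0$ has value $0$ exactly when $\xi=0$ and $d=0$.

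*Step 4: equivalence of items 1 and 2.* We follow the idea of [4, Theorem 2]. At a solution of (1.3), the residual in Property 2 is at most $\|a\|+\|b\|$. Hence Property 2 implies Property 1.

Conversely, let $(x,y)$ be near $(\bar x,\bar y)$, and let $R$ be its residual. Let $(z,\tilde y)$ be a point of $\Omega$ nearest to $(G(x),y)$. Then $(x,\tilde y)$ solves (1.3) with

$$a=\Psi(x,y)+G'(x)^{\rm T}(\tilde y-y),\qquad b=G(x)-z.$$

As $G'$ is bounded near $\bar x$, we have $\|\sigma\|+\|\tilde y-y\|=O(R)$. If $R$ is below a suitable fixed threshold, Property 1 gives

$$\Delta(x,y)\le\Delta(x,\tilde y)+\|\tilde y-y\|=O(R).$$

Above that threshold the estimate holds because $\Delta$ is locally bounded. ∎

From now on $\Omega$ is given by (1.2), unless stated otherwise.

**Corollary 2.1** *Let $(\bar x,\bar y)$ solve (1.1), let (H) hold, and let $\Phi$ be arbitrary. Then Property 1, Property 2 and uniform noncriticality of $\bar y$ are equivalent.*

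*Suppose that they hold. Let $\Phi_\pi$ and $G_\pi$ depend on a parameter $\pi$, with $G_\pi$ differentiable, and assume that*

$$\|\Phi_\pi(x)-\Phi(x)\|+\|G_\pi(x)-G(x)\|+\|G'_\pi(x)-G'(x)\|=O(\|\pi-\bar\pi\|)$$

*uniformly for $x$ near $\bar x$. Then, for $\pi$ near $\bar\pi$, the solutions near $(\bar x,\bar y)$ of the KKT system with data $\Phi_\pi,G_\pi$ satisfy $\Delta(x,y)=O(\|\pi-\bar\pi\|)$.*

**Proof.** We first check that $\widehat D_{\bar y}(\xi)=\bigcup_\Gamma D^\Gamma(\xi)$. Given sequences as in (2.1), apply Lemma 2.1 with $z^k=\bar z$. By (2.2) and (H), replacing $y^k$ by $\hat y^k=y^k+O(t_k)$ leaves the limit unchanged. The opposite inclusion is immediate.

Every cone $\Gamma$ with an adapted sequence equals $\Gamma(y)$ for some $y\in\mathcal M$. By (1.4), the last two relations in (2.3) with $\sigma=0$ are therefore solvable in $v$ exactly when $-d\in N_C(\xi)$. So item 3 of Theorem 2.1 is uniform noncriticality.

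Finally, a solution of the parametric system solves (1.3) with

$$a=\Phi(x)-\Phi_\pi(x)+(G'(x)-G'_\pi(x))^{\rm T}y,\qquad b=G(x)-G_\pi(x).$$

Both are $O(\|\pi-\bar\pi\|)$, so Property 1 applies. ∎

The hypothesis on the parameter is assumption (b) of [9, Theorem 2.1]. By Remark 2.1, that theorem and its corollary are the special case in which $\Phi$ and $G'$ are Lipschitzian.

**Remark 2.2** Continuity of $G'$ at $\bar x$ cannot be omitted. Let $n=l=1$, $m=0$, $\Phi=0$, $\bar x=0$, and $h(x)=x+x^2\sin(1/x)$ with $h(0)=0$. Then $\mathcal M=C=\{0\}$ and $\widehat D_0\equiv\{0\}$, so the multiplier is uniformly noncritical. However, $h'$ vanishes at $x^k=1/(2\pi k)$. For every $\lambda$, the pair $(x^k,\lambda)$ solves (1.3) with $\sigma=(0,x^k)$, and Property 1 fails.

**Example 2.1** Let $1<p<2$ and $\Phi=f'$, where

$$f(x)=f_0(x)+\gamma_0\|x\|_p^p/p,\qquad G(x)=G_0(x)+\gamma\|x\|_p^p/p.$$

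Here $\gamma_0\in\mathbb R$, $\gamma\in\mathbb R^r$, and $f_0,G_0$ are twice continuously differentiable. Let $Z=\{j\mid\bar x_j=0\}$, and let $L$ be the space of vectors supported on $Z$. Then

$$\Psi(x,y)=\Psi_0(x,y)+(\gamma_0+\langle\gamma,y\rangle)\psi(x),$$

where $\psi(x)\in L$ has components $\operatorname{sgn}(x_j)|x_j|^{p-1}$, $j\in Z$. The mapping $\Psi_0$ is continuously differentiable near $(\bar x,\bar y)$ and vanishes on $\{\bar x\}\times\mathcal M$. Let $H$ be its Jacobian in $x$ at $(\bar x,\bar y)$.

Suppose that $\gamma_0+\langle\gamma,\bar y\rangle\ne0$. We have $\psi(\bar x+t\xi)/t=t^{p-2}\psi(\xi)$, and $t^{p-2}\to\infty$ as $t\to0+$. Hence $\widehat D_{\bar y}(\xi)=H\xi+L$ if $\xi_Z=0$, and this set is empty otherwise. Properties 1 and 2 thus hold exactly when the linear complementarity system

$$\xi_Z=0,\qquad u\in L,\qquad 0\in H\xi+u+N_C(\xi)$$

has only the solution $\xi=u=0$.

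For instance, let $n\ge2$ and minimize $-x_1$ subject to $(\|x\|_p^p-1)/p\le0$ and $x_1-1\le0$. At $\bar x=(1,0,\dots,0)$ we have $\mathcal M=\{\mu\ge0\mid\mu_1+\mu_2=1\}$ and $C=L$. The test gives both properties at every multiplier with $\mu_1>0$, although $G'$ is not Lipschitzian near $\bar x$.

## 3 Noncritical and uniformly noncritical multipliers

Under (H), the contingent derivatives $D_y$ do not determine whether Property 1 holds, even if they are known for all $y\in\mathcal M$.

**Example 3.1** Consider minimizing $\pm\frac47|x|^{7/4}$ over $x\in\mathbb R$ subject to $\frac23|x|^{3/2}\le0$. For both signs, $\bar x=0$, $\mathcal M=\mathbb R_+$, $C=\mathbb R$, and

$$\Psi(x,\mu)=\operatorname{sgn}(x)\big(\mu|x|^{1/2}\pm|x|^{3/4}\big).$$

For both signs and all $\mu\ge0$, we have $D_\mu(0)=\mathbb R$ and $D_\mu(\xi)=\emptyset$ for $\xi\ne0$. In particular, all multipliers are noncritical.

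With the plus sign, $|\Psi(x,\mu)|\ge|x|$ for $|x|\le1$ and $\mu\ge0$, so Property 1 holds at every multiplier. With the minus sign, $(x,|x|^{1/4})$ solves (1.3) for $\sigma=(0,\frac23|x|^{3/2})$, so Property 1 fails at $\bar\mu=0$.

Let $V$ be the linear span of $\mathcal M-\mathcal M$. The smoothness that excludes this behavior is the calmness condition

$$\|G'(x)^{\rm T}\nu\|=O(\|x-\bar x\|)\quad\text{as }x\to\bar x,\qquad\text{for each }\nu\in V. \tag{3.1}$$

It involves $\Phi$ only through $\Phi(\bar x)$, and it is vacuous if the multiplier is unique.

**Theorem 3.1** *Let (H) hold.*

*(a) Let (3.1) hold, and let $\Omega$ be any finite union of convex polyhedra. Then Theorem 2.1, including (2.4), remains true if one uses only $\Gamma=\Gamma(\bar y)$ and replaces $D^\Gamma$ by $D_{\bar y}$. In particular, for (1.1), Properties 1 and 2 are equivalent to noncriticality of $\bar y$.*

*(b) For (1.1), suppose that $G'$ is continuous near $\bar x$, that (3.1) fails, and that $\bar y$ is in the relative interior of $\mathcal M$. Then $\Phi$ can be replaced by a mapping continuous near $\bar x$, with the same value at $\bar x$, so that $\bar y$ is noncritical but Property 1 fails.*

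**Proof.** (a) Put $\bar\Gamma=\Gamma(\bar y)$. The set $\Omega-(\bar z,\bar y)$ coincides with $\bar\Gamma$ near $0$. Sequences with $y^k\equiv\bar y$ are thus adapted to $\bar\Gamma$, and the restricted tuples belong to $\mathcal L$.

Conversely, take any tuple in $\mathcal L$, generated by an adapted sequence $\{(t_k,y^k)\}$. Applying (3.1) to a basis of $V$ gives

$$\|G'(x)^{\rm T}(y^k-\bar y)\|=O(\|x-\bar x\|\,\|y^k-\bar y\|).$$

By (2.2), it follows that $d\in D_{\bar y}(\xi)$.

Fix a large $k$ and put $w=y^k-\bar y$. Then $B^{\rm T}w=0$, and $\bar\Gamma-(0,w)$ coincides with $\Gamma$ on a ball of some radius $\varepsilon>0$ around $0$. For $\tau>0$, on the balls of radius $\tau\varepsilon$, the set $\bar\Gamma-(0,\tau w)$ therefore coincides with $\Gamma$, and $T_{\bar\Gamma}-\tau w$ coincides with $T_\Gamma$. For large $\tau$, then, $(\bar\Gamma,\xi,d,v+\tau w,\sigma)$ is a restricted tuple with the same value as the original one. This proves the first assertion. The second follows from (1.4).

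(b) There are $\nu\in V$ and $x^k\to\bar x$ such that $t_k=\|x^k-\bar x\|$ decreases strictly and $w^k=G'(x^k)^{\rm T}\nu\ne0$ satisfies $\|w^k\|/t_k\to\infty$. Note that $w^k\to B^{\rm T}\nu=0$. We may assume that $u^k=w^k/\|w^k\|\to u$. Put

$$s_k=(t_k\|w^k\|)^{1/2},\qquad \varepsilon_k=s_k/\|w^k\|.$$

Then $s_k\to0$, $t_k=o(s_k)$ and $\varepsilon_k\to0$. In particular, $\bar y\pm\varepsilon_k\nu\in\mathcal M$ for large $k$.

We use the base mapping $F(x)-G'(x)^{\rm T}\bar y$, where $F$ is continuous and $F(\bar x)=0$. This leaves $\mathcal M$ and $C$ unchanged, and gives

$$\Psi(x,\bar y)=F(x),\qquad \Psi(x^k,\bar y\pm\varepsilon_k\nu)=F(x^k)\pm s_ku^k. \tag{3.2}$$

By Corollary 2.1, it suffices to choose $F$ so that $\bar y$ is noncritical but not uniformly noncritical.

Suppose first that $-u\in C^\circ$, and take $F(x)=x-\bar x$. Since $C$ is a cone, $-\xi\in N_C(\xi)$ implies $\xi=0$. Hence $\bar y$ is noncritical. Dividing the second relation in (3.2), with the plus sign, by $s_k$ gives $u\in\widehat D_{\bar y}(0)$. Hence $\bar y$ is not uniformly noncritical.

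Suppose now that $-u\notin C^\circ$. Choose $q\in C^\circ$ so small that $q-u\notin C^\circ$, taking $q\ne0$ unless $C^\circ=\{0\}$. Let $\phi$ and $\rho$ vanish at $0$, be affine on each interval $[t_{k+1},t_k]$, and satisfy

$$\phi(t_k)=s_k(u^k-q),\qquad \rho(t_k)=s_k.$$

Both are continuous. As $t\to0+$, we have $\rho(t)/t\to\infty$ and $\phi(t)=\rho(t)(u-q+o(1))$, where $u-q\ne0$.

Take $F(x)=\phi(\|x-\bar x\|)$. Then $D_{\bar y}(\xi)=\emptyset$ for $\xi\ne0$, and $D_{\bar y}(0)\subset\mathbb R_+(u-q)$. As $q-u\notin C^\circ$, the multiplier $\bar y$ is noncritical. On the other hand, (3.2) gives $\Psi(x^k,\bar y-\varepsilon_k\nu)=-s_kq$. If $q\ne0$, division by $s_k$ yields $-q\in\widehat D_{\bar y}(0)$. If $q=0$, then $C=\mathbb R^n$, and division by $t_k$ yields $0\in\widehat D_{\bar y}(\xi)$ for some unit vector $\xi$. In both cases uniform noncriticality fails. ∎

For smooth data, part (a) recovers the characterizations of stability in [15, 3, 17]. Both there and in the setting of [9], it adds the best constant.

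When (3.1) fails, noncriticality still suffices at most multipliers. The proof is the classical category argument behind the uniform boundedness principle.

**Theorem 3.2** *For (1.1) under (H), and with $\Phi$ arbitrary, there is a set $E$, meager in $\mathcal M$, such that Properties 1 and 2 are equivalent to noncriticality at every $\bar y\in\mathcal M\setminus E$.*

**Proof.** The graph $K$ of $N_C$ is a closed cone. For large integers $j$, let $\mathcal M_j$ be the set of $y\in\mathcal M$ such that

$$\|x-\bar x\|+\|\Psi(x,y)\|\le j\operatorname{dist}\big((x-\bar x,-\Psi(x,y)),K\big) \tag{3.3}$$

for every $x$ at which the left side is less than $1/j$. Since $\Psi(x,\cdot)$ is continuous, $\mathcal M_j$ is closed.

Suppose that $y\in\mathcal M$ belongs to no $\mathcal M_j$. For each $j$, choose $x^j$ violating (3.3) with left side $t_j\in(0,1/j)$. Any cluster point $(\xi,d)$ of $(x^j-\bar x,\Psi(x^j,y))/t_j$ is nonzero and satisfies $d\in D_y(\xi)$ and $(\xi,-d)\in K$. Thus every noncritical multiplier lies in some $\mathcal M_j$.

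Now let $y$ be an interior point of $\mathcal M_j$ relative to $\mathcal M$. Apply (3.3) along the sequences in (2.1) and divide by $t_k$. This gives

$$\|\xi\|+\|d\|\le j\operatorname{dist}((\xi,-d),K)\qquad\text{for all }d\in\widehat D_y(\xi),$$

so $y$ is uniformly noncritical.

Let $E$ be the union of the boundaries of the sets $\mathcal M_j$ in $\mathcal M$. Each boundary is nowhere dense in $\mathcal M$. Outside $E$ the two notions of Definition 2.1 agree, and Corollary 2.1 applies. ∎

"Meager" cannot be replaced by "of measure zero", even for optimization problems whose derivatives are nearly Lipschitzian. To see this, take a Cantor set of positive measure in the next statement.

**Proposition 3.1** *Let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0+$. Let $E\subset\mathbb R$ be nonempty, compact and nowhere dense. There exist $f,h:\mathbb R^2\to\mathbb R$, whose derivatives have modulus of continuity $O(\omega)$ near $0$, with the following properties. The point $\bar x=0$ minimizes $f$ subject to $h(x)=0$, we have $\mathcal M=\mathbb R$, every multiplier is noncritical, and Property 1 fails exactly at the multipliers in $E$.*

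**Proof.** Put $\delta_k=e^{-k}/\omega(e^{-k})$, so that $\delta_k\to0$. There is a bounded sequence in $\mathbb R\setminus E$ whose set of cluster points is $E$. Repeating each term sufficiently often gives a sequence $\{\nu_k\}$ with the same cluster points and with

$$\operatorname{dist}(\nu_k,E)\ge\delta_k\quad\text{for all large }k. \tag{3.4}$$

Choose a bounded Lipschitz function $\chi$ on $\mathbb R$ equal to $\nu_k$ on $[k-\frac14,k+\frac14]$, $k\ge1$. Put $s(t)=\chi(-\ln|t|)$, $q(u)=\frac14\sin^2(\pi u)$ and $\varrho=\|x\|$, and extend $\omega$ as an odd function. Define $f(0)=0$ and

$$f(x)=x_2|x_2|+x_2\varrho\,q(\ln\varrho)-\int_0^{x_1}s(t)\omega(t)\,dt,\qquad h(x)=\int_0^{x_1}\omega(t)\,dt+x_2^4.$$

We first check smoothness. The first term of $f$ has a Lipschitzian gradient. So does the second, since its gradient is $O(\varrho)$ and its Hessian is bounded off the origin. For $0<t<t'\le2t$, concavity gives $\omega(t')-\omega(t)\le\omega(t'-t)$ and

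$$|s(t')-s(t)|\,\omega(t)=O\big((t'-t)\omega(t)/t\big)=O(\omega(t'-t)).$$

Up to symmetry, all other pairs satisfy $|t|,|t'|\le2|t'-t|$, and there boundedness of $s$ suffices. Hence $s\omega$, $f'$ and $h'$ have modulus $O(\omega)$ near $0$.

The origin is the only feasible point, and $f'(0)=h'(0)=0$. Thus $\mathcal M=\mathbb R$ and $C=\mathbb R^2$. Consequently, $\bar\lambda$ fails to be uniformly noncritical exactly when

$$\Psi(x^j,\lambda^j)=o(\|x^j\|)\quad\text{for some }0\ne x^j\to0,\ \lambda^j\to\bar\lambda. \tag{3.5}$$

It fails to be noncritical exactly when (3.5) is possible with $\lambda^j\equiv\bar\lambda$.

Evaluate $q$ and $q'$ at $\ln\varrho$, and note that $q\ge0$ and $|q'|\le\pi/4<1$. For bounded $\lambda$ and small $x\neq0$,

$$\begin{aligned}\Psi_1(x,\lambda)&=(\lambda-s(x_1))\,\omega(x_1)+\frac{x_1x_2}{\varrho}(q+q'),\\ \Psi_2(x,\lambda)&=2|x_2|+\varrho q+\frac{x_2^2}{\varrho}(q+q')+4\lambda x_2^3\ \ge\ |x_2|+\varrho q.\end{aligned}$$

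In particular, $\Psi((e^{-k},0),\nu_k)=0$. So (3.5) holds at every $\bar\lambda\in E$.

Conversely, assume (3.5). The bound on $\Psi_2$ gives $x_2^j=o(\|x^j\|)$ and $q(\ln\|x^j\|)\to0$. Hence $|x_1^j|e^{k_j}\to1$ for some integers $k_j\to\infty$. For large $j$, it follows that $s(x_1^j)=\nu_{k_j}$ and $|\omega(x_1^j)|\ge\frac12\omega(e^{-k_j})$. The formula for $\Psi_1$ now gives

$$|\lambda^j-\nu_{k_j}|=o(\delta_{k_j}).$$

Therefore $\bar\lambda\in E$, and (3.4) excludes $\lambda^j\equiv\bar\lambda$. Corollary 2.1 completes the proof. ∎

## 4 The primal estimate

We use Hoffman's lemma [8]: the distance to the solution set of a consistent linear system is at most a constant times the residual, and the constant depends only on the matrix of the system. Put

$$\kappa(x)=\|\Phi(x)-\Phi(\bar x)\|+\|G'(x)-B\|.$$

A solution of (1.3) with $(x,y,\sigma)$ near $(\bar x,\bar y,0)$ satisfies $\mu\ge0$, $\mu_i=0$ for $i\notin A$, and $\Psi(\bar x,y)=a+O(\kappa(x))$. As in [9], Hoffman's lemma gives

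$$\operatorname{dist}(y,\mathcal M)=O(\|\sigma\|+\kappa(x)). \tag{4.1}$$

For Lipschitzian data, Property 1 therefore reduces to the primal estimate

$$\|x-\bar x\|=O(\|\sigma\|). \tag{4.2}$$

Without Lipschitz continuity this reduction is unavailable, and (4.2) needs a criterion of its own.

**Theorem 4.1** *For (1.1), let (H) hold, let $\Phi$ be continuous at $\bar x$, and assume that*

$$\|G'(x)-B\|\,\kappa(x)=o(\|x-\bar x\|). \tag{4.3}$$

*Then (4.2) holds for the solutions of (1.3) with $(x,y,\sigma)$ near $(\bar x,\bar y,0)$ if and only if*

$$\liminf_{t\to0+,\ \xi'\to\xi,\ \mathcal M\ni y\to\bar y}\operatorname{dist}\Big(-\frac{\Psi(\bar x+t\xi',y)}{t},\,N_C(\xi)\Big)>0\qquad\forall\,\xi\in C\setminus\{0\}. \tag{4.4}$$

*In particular, this applies if $\kappa(x)=O(\|x-\bar x\|^\alpha)$ with $1/2<\alpha\le1$. In that case (4.4) also implies $\operatorname{dist}(y,\mathcal M)=O(\|\sigma\|^\alpha)$.*

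**Proof.** Suppose that (4.2) fails. Then there are solutions $(x^k,y^k,\sigma^k)\to(\bar x,\bar y,0)$ with $\sigma^k=o(t_k)$, where $t_k=\|x^k-\bar x\|>0$. We may assume that $(x^k-\bar x)/t_k\to\xi$ and that the support $I$ of $\mu^k$ is constant. This support contains that of $\bar\mu$ and is contained in $A$. The constraints give

$$h'(\bar x)\xi=0,\qquad g'_A(\bar x)\xi\le0,\qquad g'_I(\bar x)\xi=0.$$

Thus $\xi\in C\setminus\{0\}$ and $(B\xi,y^k-\bar y)\in\Gamma(\bar y)$.

Let $\hat y^k$ be the projection of $y^k$ onto $\mathcal M$. By (1.4),

$$q^k:=B^{\rm T}(y^k-\hat y^k)=B^{\rm T}(y^k-\bar y)\in N_C(\xi).$$

By (4.1) and (4.3),

$$\Psi(x^k,\hat y^k)+q^k=a^k-(G'(x^k)-B)^{\rm T}(y^k-\hat y^k)=o(t_k).$$

Hence (4.4) fails.

Conversely, suppose that (4.4) fails at $\xi\in C\setminus\{0\}$. Then there are $t_k\to0+$, $x^k=\bar x+t_k\xi+o(t_k)$, multipliers $\hat y^k\to\bar y$, and $q^k\in N_C(\xi)$ such that

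$$\Psi(x^k,\hat y^k)+q^k=o(t_k).$$

In particular, $\|q^k\|=O(\kappa(x^k))+o(t_k)\to0$. The set $P=\{v\mid(B\xi,v)\in\Gamma(\bar y)\}$ is a convex polyhedral cone. By (1.4) and Hoffman's lemma, $q^k=B^{\rm T}v^k$ for some $v^k\in P$ with $\|v^k\|=O(\|q^k\|)$. Put $y^k=\hat y^k+v^k$. Then $y^k\to\bar y$, and (4.3) gives $a^k:=\Psi(x^k,y^k)=o(t_k)$.

Let $J=\{i\in A\mid g_i'(\bar x)\xi=0\}$. Since $\xi\in C$, the inequality components of every multiplier vanish outside $J$. The same is true of $v^k$, whose inequality components are nonnegative wherever $\bar\mu_i=0$. For large $k$, therefore, $\mu^k\ge0$, while $\mu_i^k=0$ and $g_i(x^k)<0$ for $i\notin J$.

Let $b^k$ agree with $G(x^k)$ in the equality components and in the components from $J$, and let it vanish elsewhere. Then $(x^k,y^k)$ solves (1.3) with $(a^k,b^k)=o(t_k)$, so (4.2) fails.

The last assertion follows from (4.1) and (4.2). ∎

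**Example 4.1** The theorem is false for $\alpha=1/2$, so $o$ cannot be replaced by $O$ in (4.3). Let $n=2$, $l=1$, $m=0$, $\bar x=0$, and

$$\Phi(x)=(x_1,\ |x_1|^{1/2}),\qquad h(x)=x_2+\tfrac23|x_1|^{3/2}.$$

Both $\Phi$ and $h'$ are locally Hölder continuous with exponent $1/2$. We have $\mathcal M=\{0\}$, $C=\mathbb R\times\{0\}$, and $N_C(\xi)=\{0\}\times\mathbb R$ for $\xi\in C$. The lower limit in (4.4) equals $|\xi_1|$, so (4.4) holds. Yet every feasible $x$ solves the unperturbed system (1.1) with $\lambda=-|x_1|^{1/2}$. Thus (4.2) fails already for $\sigma=0$.
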